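# The Sample Complexity of Polynomial-Time Domain Adaptation for Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsupervised domain adaptation when some weighted majority vote labels the source correctly but has a margin $\gamma$ on the target only. Let $\varepsilon$ be the desired error, $\beta_q$ the domains' divergence, and $B=(\beta_q/\varepsilon)^{q/(q-1)}$. With unlimited computation, about $B/\gamma^2$ source labels suffice and target data are superfluous. We show that a polynomial-time learner has two options: $B^2/\gamma^2$ source labels, or $B/\gamma^3$ source labels together with $1/(\varepsilon\gamma^4)$ unlabeled target points. The second option comes from a new algorithm, whose bound trades the target's undecided mass against a divergence-weighted source loss. For statistical query learners we prove that, up to logarithmic factors, there is no other option. Under the planted clique conjecture, every efficient learner without target data needs $B^{2-o(1)}$ labels. Finally, we show that linear classifiers escape this last barrier.

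## 1. Introduction

A classifier is often trained on one population and used on another. A diagnostic model fitted to the records of a large hospital, for instance, may be deployed in a clinic that sees a narrow range of patients and has no labels. Most theory for this problem bounds the target risk in terms of a divergence between the domains (Ben-David et al., 2010; Cortes et al., 2010). Germain et al. (2016) gave such a bound for majority votes. It adds the voters' disagreement on the target to their joint error on the source, the latter weighted by a divergence $\beta_q$. It suggests looking for a vote that is right on the source and confident on the target. This search is non-convex, and their algorithm DALC carries it out by gradient descent, without a guarantee.

This leaves two questions. Can an efficient learner exploit confidence on the target? And does it need the unlabeled target sample to do so?

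In this paper we answer both. Suppose that some vote over $N$ voters is correct on the source, with arbitrarily small margins, and has margin $\gamma$ on most of the target. Up to logarithmic factors, the following sample sizes give target error $\varepsilon$.

| Learner | Labeled source | Unlabeled target |
|---|---|---|
| Unlimited computation | $B/\gamma^2$ | $0$ |
| Polynomial time, first option | $B^2/\gamma^2$ | $0$ |
| Polynomial time, second option | $B/\gamma^3$ | $1/(\varepsilon\gamma^4)$ |

The first two rows follow from known techniques. Our contributions are the third row (Theorem 3) and the optimality of the last two. For large $N$, a learner making polynomially many statistical queries must meet one of the two options (Theorem 7). The quadratic cost of having no target sample extends to all efficient algorithms under the planted clique conjecture (Theorem 9). The target sample thus has essentially no minimax statistical value here, yet it saves an efficient learner a factor $\gamma B$ in labels.

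Section 2 fixes the setting and Section 3 reviews what earlier results give. Section 4 presents the algorithm and its bound, which Section 5 relates to other work. Section 6 proves the lower bounds, and Section 7 treats linear classifiers.

## 2. Unsupervised Domain Adaptation Setting

The source $\mathcal S$ and the target $\mathcal T$ are distributions on $X\times\{-1,1\}$. The learner receives $m_s$ labeled examples from $\mathcal S$ and $m_t$ inputs from the marginal $\mathcal T_X$, all independent. Let $\mathcal H$ be a set of $N\ge2$ voters $h:X\to\{-1,1\}$, which the learner can evaluate. A posterior $\rho$ on $\mathcal H$ has *score* $f_\rho(x)=\mathbb E_{h\sim\rho}h(x)$, and its majority vote is the sign of this score. The target risk of a classifier $g$ is $R_{\mathcal T}(g)=\mathcal T(g(x)\ne y)$.

**Domains' divergence.** Fix $q\in(1,\infty]$. Let $\eta$ be the mass of the part of $\mathcal T$ that is singular with respect to $\mathcal S$, and let $\beta_q$ be the $L^q(\mathcal S)$ norm of the density of the remaining part. By Hölder's inequality, every event $E$ satisfies
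$$\mathcal T(E)\le\beta_q\,\mathcal S(E)^{1-1/q}+\eta.\tag{1}$$

**Undecided mass and source violation.** With $(u)_-=\max\{-u,0\}$, define
$$D_\gamma(\rho)=\mathcal T\big(|f_\rho(x)|<\gamma\big),\qquad V(\rho)=\mathbb E_{\mathcal S}\,\big(yf_\rho(x)\big)_-.$$
The first quantity involves no labels. The second asks for no source margin.

**The adaptation problem.** An instance of $\mathsf A(\gamma,\beta,\varepsilon)$ has $\eta=0$, $\beta_q\le\beta$, and an unknown posterior $\rho$ such that
$$yf_\rho(x)>0\quad\mathcal S\text{-almost surely},\qquad D_\gamma(\rho)\le\varepsilon/20.$$
The learner must return, with probability $0.99$, a classifier of any form with target risk at most $\varepsilon$. We set $B=(\beta/\varepsilon)^{q/(q-1)}$, which is $\beta/\varepsilon$ for $q=\infty$. The notation $\widetilde O$ hides constants depending on $q$ and polylogarithmic factors in all parameters, including $N$.

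**Concentration.** Let $\xi_i\in[0,1]$ be an adapted sequence with conditional means $\mu_i$. Conditionally on the past, $\mathbb E\,e^{\pm\xi_i}\le\exp((e^{\pm1}-1)\mu_i)$. By Markov's inequality, each of the following therefore holds with probability at least $1-e^{-L}$:
$$\sum\mu_i\le2\sum\xi_i+2L,\qquad\sum\xi_i\le2\sum\mu_i+L.\tag{2}$$
Suppose an online learner uses classifiers $g_1,\dots,g_n$ on $n$ source examples and makes $Z$ mistakes inside a fixed set $A\subseteq X$. Their unweighted majority $g$ errs only where at least half of them do. So, with probability at least $1-e^{-L}$,
$$\mathcal S\big(x\in A,\ g(x)\ne y\big)\le4(Z+L)/n.\tag{3}$$

## 3. Some Previous Domain Adaptation Bounds

Two voters drawn independently from $\rho$ disagree on the target with probability $d_{\mathcal T}(\rho)=\frac12\mathbb E_{\mathcal T}(1-f_\rho^2)$. They both err on the source with probability $e_{\mathcal S}(\rho)=\frac14\mathbb E_{\mathcal S}(1-yf_\rho)^2$.

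**Theorem 1** (Germain et al., 2016). *For every posterior $\rho$,*
$$R_{\mathcal T}(\operatorname{sign}f_\rho)\le d_{\mathcal T}(\rho)+2\beta_q\,e_{\mathcal S}(\rho)^{1-1/q}+2\eta.$$

This bound charges every source example of small margin. If computation is free, the specialists of Freund et al. (1997) remove that charge, as in multi-group learning (Tosh and Hsu, 2022). We include the short argument.

**Proposition 2.** *With unlimited computation, $\mathsf A(\gamma,\beta,\varepsilon)$ is solvable with $m_s=\widetilde O(B/\gamma^2)$ and $m_t=0$.*

*Proof.* Take as experts the $N^k$ averages $f$ of $k=\lceil8\gamma^{-2}\ln(3m_s)\rceil$ voters, each with weight one. An expert is awake at $x$ if $|f(x)|\ge\gamma/2$, and it then predicts $\operatorname{sign}f(x)$. Follow the weighted majority of the awake experts. After a mistake, delete the awake experts that were wrong and double the weights of those that were right. The total weight never increases.

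By Hoeffding's inequality, some expert differs from $f_\rho$ by less than $\gamma/2$ on the whole sample. It is never wrong, and it is awake whenever $|f_\rho|\ge\gamma$. Hence at most $k\log_2N$ mistakes have $|f_\rho|\ge\gamma$. Apply (3), then (1). ∎

The running time is $N^{\widetilde O(1/\gamma^2)}$. The standard efficient alternative is exponential weights over the voters. Its regret grows with all of its mistakes, including those on examples of tiny margin, and this leads to $m_s=\widetilde O(B^2/\gamma^2)$ (see the remark after Lemma 6). We know of no earlier efficient guarantee that improves on this while depending only logarithmically on $N$.

## 4. A Polynomial-Time Domain Adaptation Bound

The algorithm takes a margin $\gamma\in(0,1]$, a violation level $\nu\ge0$, a confidence $\delta\in(0,1)$, and an odd integer $t\le\gamma^{-2}$ that sets the running time. It needs neither $q$ nor $\beta_q$. Split the source sample into halves $S_1,S_2$ of size $n$, and put
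$$L=\ln\frac{4Nm_sm_t}{\gamma\delta},\qquad\kappa=\frac{\gamma^2\sqrt t}{20},\qquad\Theta=\{2^{-i}:i\ge0,\ 2^{-i}\ge\kappa\},$$
$$\mathcal K=\Big\{\rho:\ \frac1n\sum_{(x,y)\in S_1}\big(yf_\rho(x)\big)_-\le2\nu+\frac Ln\Big\}.$$

**First stage: covering the target.** Let $U$ be the target sample. For $j=1,2,\dots$, do the following.

1. For each unweighted majority $\psi$ of $t$ voters, repetitions allowed, maximize the average of $\psi f_\rho$ on $U$ over $\rho\in\mathcal K$. This is a linear program. Stop if $U$ or $\mathcal K$ is empty, or if no value reaches $4\kappa$. Otherwise let $f_j$ be a score attaining the best value.
2. Let $p(\theta)$ be the fraction of $U$ on which $|f_j|\ge\theta$. Choose $\theta_j\in\Theta$ maximizing $\theta p(\theta)$.
3. Let $\tilde f_j$ be the average of $\lceil32L/\theta_j^2\rceil$ voters drawn from the posterior of $f_j$. Redraw until $|\tilde f_j-f_j|\le\theta_j/4$ on $S_1$ and on $U$.
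4. Put $A_j=\{x:|\tilde f_j(x)|\ge3\theta_j/4\}$ and remove its points from $U$.

By Hoeffding's inequality, a draw in step 3 succeeds with probability at least $1/2$. Let $A=\bigcup_jA_j$. Define the list classifier $c(x)=\operatorname{sign}\tilde f_j(x)$, where $j$ is the first index with $x\in A_j$, and set $c=0$ outside $A$.

**Second stage: correcting the list.** Put
$$\bar e=C_1\Big(\frac{L^2\nu}{\kappa}+\frac{L^4}{\kappa^2n}\Big),\qquad\lambda=\sqrt{L/(n\bar e)},$$
where $C_1$ is a large absolute constant. Pass through $S_2$, starting from the uniform posterior $\rho_1$. At round $i$, predict with
$$g_i=\operatorname{sign}\big(f_{\rho_i}+\tfrac\lambda2c\big),$$
breaking ties by $+1$. If $x_i\in A$ and the prediction is wrong, set $\rho_{i+1}(h)\propto\rho_i(h)e^{\lambda y_ih(x_i)}$. Otherwise keep the posterior. Output the majority $g$ of $g_1,\dots,g_n$.

**Theorem 3.** *The algorithm runs in expected time $N^t\operatorname{poly}(N,m_s,m_t,1/\gamma,L)$. For any domains and any fixed posterior $\rho$ with $V(\rho)\le\nu$, with probability at least $1-\delta$,*
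$$R_{\mathcal T}(g)\le9D_\gamma(\rho)+\beta_q\left[\frac{17\nu}{\gamma}+\frac{CL^3}{\gamma^3\sqrt t\,m_s}\right]^{1-1/q}+\eta+\frac{CL^4}{\gamma^4t\,m_t},$$
*where $C$ is an absolute constant. In particular, it solves $\mathsf A(\gamma,\beta,\varepsilon)$ with*
$$m_s=\widetilde O\Big(\frac B{\gamma^3\sqrt t}\Big),\qquad m_t=\widetilde O\Big(\frac1{\varepsilon\gamma^4t}\Big).$$

The proof uses three lemmas. The first shows that the linear programs detect confidence on the target.

**Lemma 4.** *If $|f_\rho|\ge\gamma$ with probability at least $1/2$ under some distribution on $X$, then some majority $\psi$ of $t$ voters has $\mathbb E\,\psi f_\rho\ge4\kappa$ under that distribution.*

*Proof.* Draw the $t$ voters independently from $\rho$. The mean of $\psi(x)$ is $G(f_\rho(x))$, where $G$ is odd and
$$G'(u)=t\binom{t-1}{(t-1)/2}2^{-(t-1)}(1-u^2)^{(t-1)/2}\ge0.$$
For $u^2\le1/t$ we have $G'(u)\ge\sqrt{t/(2e)}\ge0.4\sqrt t$. Thus $uG(u)\ge0$ always, and $uG(u)\ge0.4\gamma^2\sqrt t=8\kappa$ for $|u|\ge\gamma$. Average over $x$. ∎

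**Lemma 5.** *The first stage appends at most $3L^2/\kappa$ terms. With probability at least $1-4e^{-L}$,*
$$\mathcal S\big(c(x)=-y\big)\le\bar e,\qquad\mathcal T(x\notin A)\le8D_\gamma(\rho)+O\Big(\frac{L^4}{\kappa^2m_t}\Big).$$

*Proof.* Every $u\in[0,1]$ satisfies $u\le2\kappa+2\sum_{\theta\in\Theta}\theta\,\mathbf 1[u\ge\theta]$. The average of $|f_j|$ on $U$ is at least $4\kappa$, and $|\Theta|\le3L$. Hence $p_j=p(\theta_j)$ satisfies $\theta_jp_j\ge\kappa/(3L)$.

Step 4 removes at least a fraction $p_j$ of $U$, so $\sum_jp_j\le1+\ln m_t\le L$. Since $\theta_j\ge\kappa$, we get
$$\sum_j\frac1{\theta_j}\le\frac{3L^2}\kappa,\qquad\sum_j\frac1{\theta_j^2}\le\frac{3L^2}{\kappa^2}.\tag{4}$$
The first inequality bounds the number of terms. By the second, the list is described by a word of length $O(L^3/\kappa^2)$ over the alphabet $\mathcal H\cup\Theta$. It thus belongs to a data-independent family of log-cardinality $O(L^4/\kappa^2)$.

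If the $j$-th term errs on a point of $S_1$, then $yf_j(x)\le-\theta_j/2$ there. By the definition of $\mathcal K$ and (4), the empirical frequency of $c(x)=-y$ is at most $(6L^2/\kappa)(2\nu+L/n)$. Inequality (2), with a union bound over the family, gives the first claim.

Two more applications of (2) show that $\rho\in\mathcal K$ and that at most $2m_tD_\gamma(\rho)+L$ target points have $|f_\rho|<\gamma$. By Lemma 4, the stage stops only when such points make up at least half of $U$. At the end, therefore, $|U|\le4m_tD_\gamma(\rho)+2L$. A last application of (2), with the same union bound, gives the second claim. ∎

The list alone would give a source term of order $\gamma^{-4}/m_s$ for $t=1$. The second stage gains a factor $\gamma$, because its regret depends only on the errors of the list.

**Lemma 6.** *Fix any $A$ and any $c$ that takes values $\pm1$ on $A$. Suppose that $\mathcal S(c(x)=-y)\le\bar e$ and $n\bar e\ge L$. With probability at least $1-3e^{-L}$, the second stage returns $g$ with*
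$$\mathcal S\big(x\in A,\ |f_\rho(x)|\ge\gamma,\ g(x)\ne y\big)\le\frac{16\nu+28\sqrt{\bar eL/n}}\gamma.$$

*Proof.* Let $I$ be the set of update rounds. For $i\in I$ we have $y_if_{\rho_i}(x_i)\le-\frac\lambda2y_ic(x_i)$. Hoeffding's lemma then gives
$$\ln\mathbb E_{h\sim\rho_i}e^{\lambda y_ih(x_i)}\le\lambda y_if_{\rho_i}(x_i)+\frac{\lambda^2}2\le\lambda^2\,\mathbf 1[c(x_i)=-y_i].$$
The left sides sum to $\ln\mathbb E_{h\sim\rho_1}\exp(\lambda\sum_Iy_ih(x_i))$, which is at least $\lambda\sum_Iy_if_\rho(x_i)-\ln N$. By (2), the list errs at most $3n\bar e$ times on $S_2$. Therefore
$$\sum_{i\in I}y_if_\rho(x_i)\le3\lambda n\bar e+L/\lambda=4\sqrt{n\bar eL}.$$
Now $|f_\rho|=yf_\rho+2(yf_\rho)_-$, and by (2) the negative parts sum to at most $2n\nu+L$. So at most $(4n\nu+6\sqrt{n\bar eL})/\gamma$ update rounds have $|f_\rho|\ge\gamma$. Apply (3). ∎

Taking $A=X$, $c\equiv1$ and $\bar e=1$ in this lemma gives the source-only guarantee $m_s=\widetilde O(B^2/\gamma^2)$.

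*Proof of Theorem 3.* Lemmas 5 and 6 fail with total probability at most $7e^{-L}\le\delta$. A target error lies outside $A$, or has $|f_\rho|<\gamma$, or belongs to the event of Lemma 6. Transfer the last event to the target by (1). By the arithmetic–geometric mean inequality,
$$28\sqrt{\bar eL/n}\le\nu+O\big(L^3/(\kappa n)\big),$$
and the bound follows. Each iteration of the first stage solves at most $N^t$ linear programs, and Lemma 5 bounds the number of iterations. ∎

**Time against samples.** The choice $t=1$ gives polynomial time. As $t$ grows to $\gamma^{-2}$, the number of labels falls to the statistical limit $\widetilde O(B/\gamma^2)$.

## 5. Comparison With Related Works

### 5.1 On the previous PAC-Bayesian bound

For $\gamma<1$ we have $D_\gamma(\rho)\le2d_{\mathcal T}(\rho)/(1-\gamma^2)$ and $V(\rho)\le e_{\mathcal S}(\rho)$. With $\gamma=1/2$ and $\nu=e_{\mathcal S}(\rho)$, Theorem 3 thus attains the bound of Theorem 1 up to constant factors and sample terms. It can be much stronger. A correct vote with small margins may have $D_\gamma=V=0$, while $d_{\mathcal T}\approx1/2$ and $e_{\mathcal S}\approx1/4$.

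The first stage is guided by the decomposition of Germain et al. Extend $c$ outside $A$ once by $+1$ and once by $-1$. Lemma 5 bounds exactly the target disagreement and the source joint error of this pair.

### 5.2 On the value of unlabeled data

Ben-David and Urner (2012) studied when unlabeled target data can replace labels statistically. In the models of Kpotufe and Martinet (2018) and Hanneke and Kpotufe (2019), such data do not improve the minimax rates. Our separation arises only under a limit on computation.

Kalai and Kanade (2021) and Klivans et al. (2026) proved hardness results for learners that must abstain under an arbitrary shift. Here the divergence is bounded, and the question is its exponent in the sample size. Our hard sources hide the target among correctly labeled examples, in the spirit of the monotone adversaries of Larsen et al. (2026).

### 5.3 On the techniques

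Several ingredients are known. Sampling voters is due to Schapire et al. (1998). Lists of classifiers that predict only outside a band appear in Blum et al. (1998). Solving one convex program per fixed coordinate is used by Kelner et al. (2024). Regret relative to a hint is the theme of Rakhlin and Sridharan (2013).

The lower bounds use the correlation method of Feldman et al. (2017). Our first hard family is a weak planted biclique, and its target marginal resembles sparse PCA (Berthet and Rigollet, 2013). The second hides the target inside a Boolean analogue of the negative spike studied by Kelner et al. (2024) and Buhai et al. (2024).

## 6. Matching Lower Bounds

### 6.1 Statistical queries

Given a function with values in $[0,1]$ and mean $u$, the oracle $\mathrm{VSTAT}(m)$ returns $u$ up to an error $\max\{1/m,\sqrt{u(1-u)/m}\}$ (Feldman et al., 2017). This is the accuracy of an $m$-sample. A *statistical query learner* accesses $\mathcal S$ through $\mathrm{VSTAT}(m_s)$ and $\mathcal T_X$ through $\mathrm{VSTAT}(m_t)$. The supplementary material shows that both polynomial-time options can be implemented in this model.

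**Theorem 7.** *There are $c_0>0$ and a polynomial $N_0$, depending only on $q$, with the following property. Let $\beta\ge2$, $\varepsilon\le1/16$ and $N\ge N_0(B/\gamma)$, and let $t$ be an integer with $1\le t\le c_0/\gamma^2$. A learner making at most $N^t$ queries fails with probability at least $1/2$ on some instance of $\mathsf A(\gamma,\beta,\varepsilon)$, for some valid oracle answers, in either of these cases:*

*(a) $m_s\le c_0B^2/(\gamma^2t)$ and $m_t\le c_0/(\varepsilon\gamma^4t^2)$;*

*(b) $m_s\le\dfrac{c_0B}{\gamma^2t}\min\Big\{B,\dfrac1{\gamma\sqrt t}\Big\}$, even if $\mathcal T_X$ is known exactly.*

For constant $t$, a successful learner therefore has $m_s=\Omega(B^2/\gamma^2)$, or else both $m_s=\Omega(B/\gamma^3)$ and $m_t=\Omega(1/(\varepsilon\gamma^4))$. This matches the table in Section 1.

**Setting the divergence.** Let $P_0$ be the point mass at an example $(x_0,1)$ on which all voters say $1$. Put
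$$a=4\varepsilon,\qquad\alpha=(8\varepsilon/\beta)^{q/(q-1)}\le1/4,$$
so that $\alpha$ is of order $1/B$. Given distributions $T_0,R_0$ on other examples and $r\in[2\alpha,1]$, set $b=\alpha/r$ and
$$\mathcal T=(1-a)P_0+aT_0,\qquad\mathcal S=(1-b)P_0+b\big(rT_0+(1-r)R_0\big).\tag{5}$$
The density ratio is at most $2$ at $x_0$ and at most $a/\alpha$ elsewhere. Thus
$$\beta_q^q\le2^{q-1}+a^q/\alpha^{q-1}=2^{q-1}+(\beta/2)^q\le\beta^q.$$
For $q=\infty$, the bound $\beta_\infty\le\beta$ is immediate.

This construction also shows that Proposition 2 is tight. On $d$ points, with $d$ a power of two, take as voters the columns of a Hadamard matrix and their negatives. Any labeling $y$ has Hadamard coefficients of $\ell_1$ norm at most $\sqrt d$, so $y/\sqrt d$ is a score. Let $T_0$ be uniform on $d\asymp\gamma^{-2}$ randomly labeled points and take $r=1$. A learner must see a constant fraction of these labels, which takes $\Omega(d/\alpha)=\Omega(B/\gamma^2)$ examples.

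**Hiding the useful voters.** From now on $X=\{-1,1\}^N\cup\{x_0\}$, and the voters are the coordinates. Densities, norms and variances on a cube refer to the uniform distribution. For a distribution $Q$ on $\{-1,1\}^M$ with marginal densities $Q_I$, define
$$j=2t+2,\qquad\chi(Q)=\max_{|I|\le j}\|Q_I-1\|_2.$$
Form $M$ disjoint blocks of $\lfloor N/M\rfloor$ coordinates, and let $J$ pick one coordinate uniformly from each block. Let $Q^J$ have law $Q$ on these coordinates and be independently uniform on the others.

**Lemma 8.** *Let $N\ge16M^4$ and $\sigma\ge\max\{\chi(Q),N^{-1/4}\}$. For every function $\varphi$ on the cube,*
$$\Pr_J\Big(\big|\mathbb E_{Q^J}\varphi-\mathbb E\varphi\big|>2\sigma\sqrt{\operatorname{Var}\varphi}\Big)\le2N^{-t-1}.$$

*Proof.* If $J$ and $J'$ agree exactly on the blocks in $I$, then
$$\langle Q^J-1,Q^{J'}-1\rangle=\|Q_I-1\|_2^2.$$
This is at most $\sigma^2$ when $|I|\le j$, and at most $2^{|I|}$ always. For fixed $J$, the event $|I|=i$ has probability at most $(2M^2/N)^i$. Overlaps larger than $j$ thus contribute at most $\sum_{i>j}N^{-i/2}\le2N^{-t-3/2}$ to the mean inner product.

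Let $E$ be the set of $J$ whose deviation exceeds the threshold with a given sign, and let $u$ be its probability. By the Cauchy–Schwarz inequality,
$$4\sigma^2u^2\le\big\|\mathbb E_J\,\mathbf 1_E(J)(Q^J-1)\big\|_2^2\le\sigma^2u^2+2uN^{-t-3/2}.$$
Hence $u\le N^{-t-1}$. Add the two signs. ∎

We need two estimates of $\chi$. In this subsection $\operatorname{sign}0=0$, and $\Sigma$ denotes a sum of coordinates.

First, let $W$ be a sum of $k$ uniform signs and $u$ an integer. Then $|\mathbb E\operatorname{sign}(u+W)|=\Pr(-|u|<W\le|u|)\le|u|/\sqrt k$. On a cube of dimension $M\ge2j$, it follows that
$$\chi(1+\operatorname{sign}\Sigma)\le\sqrt{2j/M}.\tag{6}$$

Second, for even $s\ge4j$, let $\mathrm{Bal}_s$ be uniform on the vectors of $\{-1,1\}^s$ with sum zero. Its odd Fourier coefficients vanish. Those of degree $2k$ have absolute value $\binom{s/2}k/\binom s{2k}=\prod_{l=1}^k\frac{2l-1}{s-2l+1}$. Since $((2k-1)!!)^2\le(2k)!$, Parseval's identity gives
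$$\chi(\mathrm{Bal}_s)^2\le\sum_{k\ge1}\Big(\frac j{s-j}\Big)^{2k}\le\frac{2j^2}{s^2}.\tag{7}$$

*Proof of Theorem 7.* In each case we choose two distributions $Q,R$ on $\{-1,1\}^M$ that are supported where some convex combination $F$ of the coordinates is positive. Let $T_0$ be the law of $(yz,y)$, where $y$ is a uniform sign and $z\sim Q^J$. Define $R_0$ from $R$ in the same way, and form (5). The posterior that places the weights of $F$ on $J$ labels both domains correctly. The input marginal of $T_0$ is $\bar Q^J$, where $\bar Q(z)=(Q(z)+Q(-z))/2$.

*A criterion for failure.* Suppose that $N\ge\max\{16M^4,8^4\}$, that $\sigma_s,\sigma_t\ge N^{-1/4}$, and that
$$\chi(Q)\le\tfrac18,\qquad r\chi(Q)+\chi(R)\le\sigma_s,\qquad\chi(\bar Q)\le\sigma_t.$$
We claim that the learner fails whenever
$$m_s\le\frac1{8b\sigma_s^2},\qquad m_t\le\frac1{8a\sigma_t^2}.\tag{8}$$

Fix its random bits. Answer each query with its mean $u_0$ under the reference domains, in which $T_0$ and $R_0$ are uniform on $\{-1,1\}^N\times\{-1,1\}$. The queries and the output $g$ then do not depend on $J$.

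Consider a source query $\varphi$ with true mean $u$, and put $\Delta=|u-u_0|$. If the answer is invalid, then
$$b\operatorname{Var}\varphi\le u_0(1-u_0)\le u(1-u)+\Delta<2m_s\Delta^2.$$
Apply Lemma 8 to the mixture $rQ+(1-r)R$ and the function $z\mapsto\mathbb E_y\varphi(yz,y)$, whose variance is at most $\operatorname{Var}\varphi$. For all but a fraction $2N^{-t-1}$ of the choices of $J$, it gives $\Delta^2\le4b^2\sigma_s^2\operatorname{Var}\varphi$. By (8), the answer is valid for those $J$. Target queries are handled in the same way with $a$ and $\bar Q$. If $\bar Q$ is uniform, the reference target marginal is the true one, and no condition on $m_t$ is needed.

Finally, apply the lemma to $Q$ and $yg(x)$, with $\sigma=1/8$. Outside another exceptional set, $\mathbb E_{T_0}yg(x)\le1/4$, so $R_{\mathcal T}(g)\ge3a/8>\varepsilon$. The exceptional sets have total probability at most $4/N$. Averaging over the random bits proves the claim.

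*Case (a).* Let $M$ be the least odd integer above $10B^2/\gamma^4$, and take $F=\Sigma/M$ and $R=1+\operatorname{sign}\Sigma$. Draw $z$ with independent coordinates of mean $2\gamma$, and let $Q$ be the law of $\operatorname{sign}(F(z))\,z$.

We have $\Pr(F(z)<\gamma)\le e^{-5/\gamma^2}$. Hence $D_\gamma\le\varepsilon/20$. Moreover, the marginal densities of $Q$ on $j\le\gamma^{-2}$ coordinates differ from those of $z$ by at most $2^je^{-5/\gamma^2}\le\gamma^2$. The law of $z$ has degree-$k$ Fourier coefficients $(2\gamma)^k$, and symmetrization removes the odd degrees. Consequently,
$$\chi(Q)=O(\gamma\sqrt t),\qquad\chi(\bar Q)=O(\gamma^2t),\qquad\chi(R)=O(\gamma\sqrt t/B),$$
the last by (6). With $r=2\alpha$ we may take $\sigma_s\asymp\gamma\sqrt t/B$ and $\sigma_t\asymp\gamma^2t$. Then (8) gives (a).

*Case (b).* Let $s$ be the largest even integer below $(640\gamma)^{-2}$. For small $c_0$ we have $s\ge\max\{4j,160^2\}$. Use two groups of $s$ and $s^2+1$ coordinates, with sums $\Sigma_1$ and $\Sigma_2$, and put
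$$F=\Big(1-\frac1s\Big)\frac{\Sigma_1}s+\frac1s\cdot\frac{\Sigma_2}{s^2+1}.$$
The second group only breaks ties:
$$\operatorname{sign}F=\operatorname{sign}\Sigma_1+\mathbf 1[\Sigma_1=0]\operatorname{sign}\Sigma_2,\qquad|F|\ge|\Sigma_1|/(4s).$$
Take $Q=1+\operatorname{sign}F$. Then $\bar Q$ is uniform, so $\mathcal T_X$ does not depend on $J$. Also
$$D_\gamma\le a\,(4\gamma s+1)/\sqrt s\le\varepsilon/20.$$
Let $R$ be $Q$ conditioned on $\Sigma_1=0$. It is the product of $\mathrm{Bal}_s$ and $1+\operatorname{sign}\Sigma_2$. By (6) and (7),
$$\chi(Q)=O(\gamma\sqrt t),\qquad\chi(R)=O(\gamma^2t).$$
With $r=\max\{2\alpha,\gamma\sqrt t\}$ we may take $\sigma_s\asymp r\gamma\sqrt t$. The threshold on $m_s$ in (8) is then of order $1/(\alpha r\gamma^2t)$, which gives (b).

In both cases, a small $c_0$ ensures $\chi(Q)\le1/8$, and a polynomial $N_0$ ensures the conditions on $N$. ∎

### 6.2 All efficient learners

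The *planted clique conjecture* states that, for every $\zeta>0$, no randomized polynomial-time algorithm distinguishes the following two graphs with constant advantage. The first is $G(v,1/2)$. The second is $G(v,1/2)$ with a clique planted on a set that contains each vertex independently with probability $\omega=v^{-1/2-\zeta}$.

**Theorem 9.** *Assume this conjecture and fix $\tau\in(0,1)$. No learner with $m_t=0$ and $m_s\le B^{2-\tau}(\ln N)^{O(1)}$ solves $\mathsf A(\frac12,\beta,\frac1{20})$ with training and prediction time polynomial in $N$ and $\beta$.*

By Theorem 3, the same problem is solved efficiently with $\widetilde O(B)$ labels and only polylogarithmically many unlabeled target points.

*Proof.* Take $\zeta=\tau/8$. From the vertices, select $n$ rows and $\ell=\lceil\ln^2n\rceil$ blocks of $n$ columns, all disjoint, where $n=v^{1-o(1)}$ is a power of two. Process each block independently, as follows.

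Let $z_i\in\{-1,1\}^n$ be the adjacency vector of row $i$ to the block. Draw uniform labels $y_i$ and put $x_i=(i,y_iz_i)$. The voters are the $n^3$ products of three coordinates of the second component, together with the $2n$ signed Hadamard columns evaluated at $i$. Let $\mathcal S$ be uniform on the pairs $(x_i,y_i)$. Run the learner, within its time limit, with $\beta=(2/\omega)^{1-1/q}$. Then $B=O(1/\omega)$, so $m_s\le n^{1-\tau/4+o(1)}$. Row $i$ earns a point if it was not sampled and the output predicts $y_i$ at $x_i$.

After all blocks are processed, declare a clique if some row has at least $0.6\ell$ points.

Without a clique, $z_i$ is uniform. The label of an unsampled row is then independent of $x_i$ and of the training sample. Each row earns a point with probability at most $1/2$, independently across blocks. A clique is declared with probability at most $ne^{-\ell/50}=o(1)$.

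With a clique, the following holds in every block with probability $1-o(1)$. There are at least $\omega n/2$ clique rows, the set $J$ of clique columns has size at least $\omega n/2$, and every other row has average $\bar z_i$ over $J$ satisfying
$$|\bar z_i|^3=O\big((\ln n/|J|)^{3/2}\big)\le n^{-9/16+o(1)}<n^{-1/2}.$$
Put half of the posterior weight uniformly on the triples from $J$. Use the other half to represent $y/\sqrt n$ by Hadamard voters. The resulting score has
$$y_if(x_i)=\tfrac12\bar z_i^{\,3}+\tfrac1{2\sqrt n}.$$
This is positive on all rows and at least $1/2$ on clique rows. Let $\mathcal T$ be uniform on the clique rows. Then $\beta_q\le\beta$, so we have a valid instance, and the learner was run without any need to know $\mathcal T$.

A random clique row earns a point with probability at least $1-0.01-0.05-m_s/n\ge0.9$. By Markov's inequality, the clique rows average at least $0.6\ell$ points with probability at least $3/4$. This contradicts the conjecture. ∎

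## 7. Specialization to Linear Classifiers

Let the inputs and the weight vector $w$ be unit vectors in a Hilbert space.

**With a target sample.** Draw $N$ voters $\operatorname{sign}(\xi_i\cdot x)$ from the standard Gaussian prior, using a Gaussian process in the kernel case. Give them weights proportional to $(w\cdot\xi_i)_+$. We have
$$\mathbb E(w\cdot\xi)_+=\frac1{\sqrt{2\pi}},\qquad\mathbb E\big[(w\cdot\xi)_+\operatorname{sign}(\xi\cdot x)\big]=\frac{w\cdot x}{\sqrt{2\pi}}.$$
Both empirical averages have variance at most $1/N$. Their ratio is the score $f_\rho(x)\in[-1,1]$, so $\mathbb E|f_\rho(x)-w\cdot x|\le6/\sqrt N$ for every $x$. For $N=\operatorname{poly}(m_s,m_t,1/\gamma,1/\delta)$, Markov's inequality gives, with probability $1-\delta$,
$$V(\rho)\le\mathbb E_{\mathcal S}(y\,w\cdot x)_-+\frac1{m_s},\qquad D_{\gamma/2}(\rho)\le\mathcal T(|w\cdot x|<\gamma)+\frac1{m_t}.$$
Theorem 3 therefore applies to linear classifiers, with sample sizes independent of the dimension.

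**Without a target sample.** Euclidean geometry avoids the barrier of Theorem 9. The reason is a mistake bound that counts only large-margin examples and assumes no margin on the others. Guruganesh et al. (2021) also discount mistakes near the boundary, but their bounds depend on the dimension.

**Theorem 10.** *Given $n$ and $\gamma\in(0,1]$, a deterministic polynomial-time online algorithm, using only inner products, has the following guarantee. On any $n$ examples with $y_i\,w\cdot x_i\ge0$, at most $32\gamma^{-4}\ln(2n)$ of its mistakes have $|w\cdot x_i|\ge\gamma$.*

By (3) and (1), $\widetilde O(B/\gamma^4)$ source labels then suffice for linear classifiers, with no target data.

*Proof.* Put $\lambda=8\gamma^{-2}\ln(2n)$ and $\mu=4\gamma^{-1}\ln(2n)$. Each past mistake $s$ carries a triple $(r_s,v_s,b_s)$, created as $(x_s,0,0)$. A later mistake $(x,y)$ updates it by a damped Kaczmarz step: with $a_s=r_s\cdot x/\lambda$,
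$$r_s\leftarrow r_s-a_sx,\qquad v_s\leftarrow v_s+|a_s|\,yx,\qquad b_s\leftarrow b_s+a_s^2.$$
Define the potential
$$\Psi=\sum_s\cosh(\mu\|v_s\|)\,e^{-\mu^2b_s/2}.$$
On a new input, predict the label whose update would give the larger potential. Change nothing after a correct prediction.

For any vectors $v,z$,
$$\cosh\|v+z\|+\cosh\|v-z\|\le2\cosh\|v\|\cosh\|z\|\le2\cosh\|v\|\,e^{\|z\|^2/2}$$
(see Pinelis, 1994). Indeed, at fixed norms the left side is an even convex function of $v\cdot z$, so it is largest for collinear vectors. The two candidate potentials therefore average at most $\Psi$. A mistake selects the smaller one and adds a new term equal to one, so $\Psi\le n$ throughout.

Each update lowers $\|r_s\|^2$ by at least $\lambda a_s^2$, so $b_s\le1/\lambda$. It follows that
$$\|v_s\|\le\frac{\ln(2n)}\mu+\frac\mu{2\lambda}=\frac\gamma2.$$

Number the mistakes $1,\dots,M$, and write $a_{su}$ for the coefficient used for $s$ at mistake $u$. At the end, $x_s=r_s+\sum_{u>s}a_{su}x_u$. Since $|w\cdot x_u|=y_u\,w\cdot x_u$,
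$$|w\cdot x_s|\le|w\cdot r_s|+w\cdot v_s\le|w\cdot r_s|+\gamma/2.\tag{9}$$

It remains to bound the residuals. Let $P_u=I-x_ux_u^\top/\lambda$, so that $r_s=P_M\cdots P_{s+1}x_s$. Apply these maps to $w$ in reverse order: $w_M=w$ and $w_{s-1}=P_sw_s$. Then
$$w\cdot r_s=w_s\cdot x_s,\qquad\|w_{s-1}\|^2\le\|w_s\|^2-(w_s\cdot x_s)^2/\lambda.$$
Summing gives $\sum_s(w\cdot r_s)^2\le\lambda$. By (9), at most $4\lambda/\gamma^2$ mistakes have margin at least $\gamma$. ∎

## 8. Conclusion

For majority votes, seeking confidence on the unlabeled target sample lets an efficient learner pay the divergence term $B$ linearly instead of quadratically. In the statistical query model, we have determined both sample sizes up to logarithmic factors.

For general polynomial-time algorithms, we have established only the quadratic dependence on $B$ without target data, and only under the planted clique conjecture. Deriving the exponents $\gamma^{-3}$ and $\gamma^{-4}$ from a standard hardness assumption remains open. So does the optimal dependence on the margin for linear classifiers, to which our lower bounds do not apply.

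## Supplementary Material: Implementation by Statistical Queries

We show that both polynomial-time options for $\mathsf A(\gamma,\beta,\varepsilon)$ are available with polynomially many statistical queries. Take $t=1$, and let $\rho^*$ be the promised posterior.

**Estimating means.** Let $|\varphi|\le1$. Following Feldman (2017), split $\varphi$ by sign and into dyadic ranges down to $1/m$, and query each rescaled piece. Then $\mathrm{VSTAT}(m)$ gives $\mathbb E\varphi$ with error $O(\ln m\sqrt{\mathbb E\varphi^2/m}+1/m)$. For every $u\in(0,1]$, this is at most
$$u\,\mathbb E\varphi^2+\widetilde O\big(1/(um)\big).\tag{10}$$

**First stage.** Now $U\subseteq X$ denotes the uncovered region. Using (10), stop at a time when $\mathcal T(U)\le\varepsilon/4$, and continue only while $\mathcal T(U)\ge\varepsilon/10$. While the stage continues, $m_t=\widetilde O(1/(\varepsilon\gamma^4))$ gives the conditional mean on $U$ of any $[-1,1]$-valued function to within $\kappa/(8|\Theta|)$.

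Estimate $\mathbb E_{\mathcal T}[hh'\mid U]$ for all pairs of voters. Let $\mathcal P_h$ be the polytope of posteriors whose estimated $\mathbb E_{\mathcal T}[hf_\rho\mid U]$ is at least $3.5\kappa$. By Lemma 4, some $\mathcal P_h$ contains $\rho^*$. Every member of every $\mathcal P_h$ has $\mathbb E_{\mathcal T}[|f_\rho|\mid U]\ge3\kappa$.

On each nonempty polytope, minimize $\Phi(\rho)=\mathbb E_{\mathcal S}(yf_\rho)_-^2$ by Frank–Wolfe steps of size $1/m_s$. By (10), each partial derivative $-2\,\mathbb E_{\mathcal S}[(yf_\rho)_-\,yh]$ is known to within $\Phi/8+\widetilde O(1/m_s)$. If the polytope contains $\rho^*$, convexity and $\Phi(\rho^*)=0$ show that the chosen direction has slope at most $-3\Phi/4+\widetilde O(1/m_s)$. The second-order term of a step is at most $4/m_s^2$. Hence $\Phi=\widetilde O(1/m_s)$ after $\widetilde O(m_s)$ steps.

Keep the candidate $f_j$ with the smallest estimated $\Phi$. By (10), it also has $\Phi=\widetilde O(1/m_s)$. Choose $\theta_j$ by maximizing the estimate of $\theta\,\mathcal T(|f_j|\ge\theta\mid U)$, and append $\operatorname{sign}f_j$ on $\{|f_j|\ge\theta_j\}$ to the list. As in Lemma 5, the covered fraction satisfies $\theta_jp_j\ge\kappa/(4|\Theta|)$, and $\sum_jp_j\le1+\ln(10/\varepsilon)$. Markov's inequality then gives
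$$\mathcal S(c(x)=-y)\le\widetilde O(1/m_s)\sum_j\theta_j^{-2}\le\bar e,$$
for a known $\bar e=\widetilde O(1/(\gamma^4m_s))$ with $\bar e\ge1/m_s$.

**Second stage.** Put $\lambda=(m_s\bar e)^{-1/2}$. Run exponential weights at rate $1/m_s$ for $\lceil m_s^2\ln N\rceil$ rounds. Let $E_i$ be the event that $x\in A$ and $g_i=\operatorname{sign}(f_{\rho_i}+\lambda c/2)$ errs. The gain of voter $h$ is an estimate of $\mathbb E_{\mathcal S}[\mathbf 1_{E_i}yh]$, clipped to $[-1,1]$. By (10), its error is at most $\lambda\mathcal S(E_i)/4+\widetilde O(1/(\lambda m_s))$. The average regret is $O(1/m_s)$. Therefore, on average over the rounds,
$$\mathbb E_{\mathcal S}\big[\mathbf 1_{E_i}|f_{\rho^*}|\big]\le\mathbb E_{\mathcal S}\big[\mathbf 1_{E_i}(yf_{\rho_i}+\tfrac\lambda2)\big]+\widetilde O\Big(\frac1{\lambda m_s}\Big)\le\lambda\bar e+\widetilde O\Big(\frac1{\lambda m_s}\Big).$$
The majority of the $g_i$ thus errs on a part of $A\cap\{|f_{\rho^*}|\ge\gamma\}$ of source mass
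$$\widetilde O\big(\sqrt{\bar e/m_s}\,/\gamma\big)=\widetilde O\big(1/(\gamma^3m_s)\big).$$
By (1), $m_s=\widetilde O(B/\gamma^3)$ suffices. Skipping the first stage, with $A=X$, $c\equiv1$ and $\bar e=1$, gives $m_s=\widetilde O(B^2/\gamma^2)$ with no target queries. ∎
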